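# Independent Thompson Samplers Learn Saddle Points at the Lai–Robbins Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Thompson sampling when it plays against itself. Each action keeps one Beta posterior on its win rate and ignores who the opponent was. The posteriors are therefore misspecified, and the data that feed them are non-stationary. We first consider two independent learners in a zero-sum game with a strict saddle point. We prove that play converges almost surely to the saddle point, and that every other action is played $(1+o(1))\log(T)/\mathrm{kl}$ times in expectation. The divergence $\mathrm{kl}$ is the one that the action would have if the opponent were at equilibrium from the start. We then prove the same result for *Self-Sparring*, the dueling bandit policy in which both duelists are drawn from one set of posteriors, assuming only a Condorcet winner. It follows that Self-Sparring attains the asymptotic regret lower bound, including the constant, whenever the Condorcet winner is the toughest opponent of every arm.

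## 1 Introduction

In a stochastic multi-armed bandit, an agent repeatedly selects an arm and observes a reward drawn from a fixed distribution attached to that arm. *Thompson sampling* (TS) [Thompson, 1933] draws one sample from the posterior of each mean and plays the arm with the largest sample. Its behavior under Bernoulli rewards is known precisely. If the best mean is $v$, an arm of mean $p<v$ is played $(1+o(1))\log(T)/\mathrm{kl}(p,v)$ times in expectation over $T$ rounds [Kaufmann et al., 2012, Agrawal and Goyal, 2013]. Here $\mathrm{kl}$ is the Bernoulli relative entropy. No consistent policy does better [Lai and Robbins, 1985].

In this paper, the reward of an arm is the result of a contest against another arm, which is also chosen by TS. This arises in repeated zero-sum games, and in *dueling bandits* [Yue et al., 2012], where an agent selects two items and learns only which one is preferred. There are two natural ways of running TS on such a problem.

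- **(i) Separate posteriors.** Two players each run their own copy of TS. Neither sees the action of the other. For dueling bandits, this is the *Sparring* reduction of Ailon et al. [2014], applied to TS.
- **(ii) Shared posteriors.** One copy of TS is sampled twice, and both selected arms are updated. This is the two-duelist form of the *Independent Self-Sparring* policy of Sui et al. [2017].

Both policies store two counters per arm, whereas most dueling bandit policies keep statistics for every pair of arms. They are hard to analyze because the win rate of an arm is an average over a changing population of opponents.

Ailon et al. [2014] observed that Sparring performs well, and conjectured that its regret is bounded by the combined regret of its two learners, up to a small overhead. The available guarantees for Sparring use learners built for adversarial rewards. Exponential weights give $\sqrt T$ regret [Dudík et al., 2015]. Tsallis-INF gives regret $\mathcal O(\sum_i\log(T)/\Delta_i)$, where the $\Delta_i$ are the gaps, in utility-based duels [Zimmert and Seldin, 2021], under a Condorcet winner [Saha and Gaillard, 2022], and in zero-sum games with a strict saddle point [Ito et al., 2025]. These proofs start from a worst-case adversarial regret bound, which TS does not have, and they do not give the Lai–Robbins constant.

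For setting (ii), Sui et al. [2017] give an asymptotic analysis with rate $\mathcal O(K\log(T)/\Delta)$, for $K$ arms and minimal gap $\Delta$. They assume that preferences are ordered and "approximately linear". To our knowledge, it has remained open whether TS has logarithmic regret in setting (i), whether Self-Sparring needs more than a Condorcet winner, and what the leading constants are. We answer these three questions. Table 1 summarizes the situation for dueling bandits.

**Table 1.** Coefficient of $\log T$ in the dueling regret, with $c^*=\sum_i\Delta_i/\big(2\,\mathrm{kl}(\frac12-\Delta_i,\frac12)\big)$. Our results are in bold and are exact limits.

| Policy | Statistics kept | Assumption | Coefficient |
|---|---|---|---|
| RMED1 [Komiyama et al., 2015] | per pair | Condorcet winner | at most $c^*$ |
| Tsallis-INF [Saha and Gaillard, 2022] | per arm | Condorcet winner | $\mathcal O(\sum_i1/\Delta_i)$ |
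| Self-Sparring [Sui et al., 2017] | per arm | approximate linearity | $\mathcal O(K/\Delta)$ |
| **Sparring with TS (Theorem 1)** | per arm | Condorcet winner | $\mathbf{2c^*}$ |
| **Self-Sparring (Theorem 2)** | per arm | Condorcet winner | $\mathbf{c^*}$ |

**Further related work.** Double Thompson Sampling [Wu and Liu, 2016] keeps a posterior for each pair of arms and filters its candidates with confidence bounds. Abe et al. [2026] study a centralized form of TS for zero-sum games, which samples a whole payoff matrix and plays an equilibrium of the sample. They obtain a cumulative duality gap of $\mathcal O(\log T)$ when the equilibrium is pure. In both works, each posterior receives i.i.d. data, so the difficulty treated here does not arise.

### 1.1 Contributions

We determine the exact logarithmic rate of every non-equilibrium action in setting (i), for every win/lose game with a strict saddle point (Theorem 1). To first order, neither player pays anything for the fact that the other is learning. This confirms the Sparring conjecture, asymptotically, for TS learners.

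We obtain the same rates in setting (ii), with no transitivity assumption (Theorem 2). Sharing the posteriors thus halves the regret, and makes Self-Sparring asymptotically optimal on a class that includes the Bradley–Terry and Thurstone models (Corollary 1).

The policies are analyzed as they stand, with uniform priors, no variance inflation and no forced exploration. Our upper bounds hold for every $T$, but their additive constant is not explicit, and the value implied by the proof is very large.

## 2 Model

There are two *seats*. The row seat chooses from a finite set of arms $\mathcal A$, and the column seat from a finite set $\mathcal B$. Each set has at least two arms, and $K=|\mathcal A\cup\mathcal B|$. When arm $i$ faces arm $j$, it wins with probability $g_{ij}=1-g_{ji}\in[0,1]$, independently of the past. In setting (i), the two sets are disjoint. In setting (ii), $\mathcal A=\mathcal B$.

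**Assumption 1.** There are arms $a\in\mathcal A$ and $b\in\mathcal B$ such that $g_{ib}<g_{ab}<g_{aj}$ for all $i\in\mathcal A\setminus\{a\}$ and $j\in\mathcal B\setminus\{b\}$. In setting (ii), $a=b$, which means that $a$ is a Condorcet winner.

We call $a$ and $b$ the *equilibrium* arms, and all other arms *ordinary*. Nothing is assumed about contests between two ordinary arms. We use the following notation.

- $v=g_{ab}$ is the value of the game. We set $v_i=v$ for $i\in\mathcal A$ and $v_i=1-v$ for $i\in\mathcal B$. In setting (ii), $v=1/2$.
- $p_i$ is the probability that the ordinary arm $i$ beats the opposing equilibrium arm.
- $\Delta_i=v_i-p_i>0$ is the gap of the ordinary arm $i$, and $\Delta$ is the smallest of these gaps. We set $\Delta_a=\Delta_b=0$.

Note that $\Delta\le v\le1-\Delta$. Algorithm 1 describes both settings.

> **Algorithm 1: Thompson sampling in self-play**
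>
> **Initialization:** $S_i=N_i=0$ for every arm $i$.
>
> **For each round** $s\ge1$:
> 1. Each seat independently draws $\theta_i\sim\mathrm{Beta}(S_i+1,N_i-S_i+1)$ for each of its arms, and plays the arm with the largest sample. Call the two arms $I_s$ and $J_s$.
> 2. Increment $N_{I_s}$, then increment $N_{J_s}$, then increment $S_i$ for the winner $i$.

In setting (ii), an arm can face itself. It then records one win and one loss.

An argument $s$, as in $N_i(s)$, refers to the start of round $s$. We write $\hat\mu_i=S_i/N_i$. We let $x_i(s)$ be the probability, given the past, that a seat holding arm $i$ chooses it. The regret is
$$R_T=\frac12\,\mathbb E\sum_{s=1}^T\big(\Delta_{I_s}+\Delta_{J_s}\big)=\frac12\sum_i\Delta_i\,\mathbb E N_i(T+1).$$
For dueling bandits, this is the usual regret against the Condorcet winner. For games, it is the average of the regrets of the two players against their equilibrium actions.

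## 3 Regret bound for independent players in setting (i)

**Theorem 1.** *Consider Algorithm 1 in setting (i), under Assumption 1. Then $x_a(s)\to1$ and $x_b(s)\to1$ almost surely. For every $\varepsilon>0$, there is a finite constant $C(\varepsilon,g)$ such that, for every ordinary arm $i$ and every $T\geq 1$,*
$$\mathbb EN_i(T)\le(1+\varepsilon)\frac{\log T}{\mathrm{kl}(p_i,v_i)}+C(\varepsilon,g).$$
*Moreover, $\mathbb EN_i(T)/\log T\to1/\mathrm{kl}(p_i,v_i)$, and so*
$$\lim_{T\to\infty}\frac{R_T}{\log T}=\sum_{i\text{ ordinary}}\frac{\Delta_i}{2\,\mathrm{kl}(p_i,v_i)}.$$

The duality gap of the mixed strategies used in a round is at most $(1-x_a)+(1-x_b)$. The expected cumulative duality gap is therefore $\mathcal O(\log T)$, without any communication between the players. In Sparring, each item is both a row arm and a column arm, which gives the coefficient $2c^*$ of Table 1.

The main work is the following statement, which covers both settings.

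**Proposition 1.** *Under Assumption 1, in either setting and for every $\varepsilon>0$, the number of rounds $s\ge1$ with $\min(x_a(s),x_b(s))<1-\varepsilon$ has finite expectation.*

Proposition 1 is proved in Appendix A, and the theorems are deduced from it in Appendix B. The next paragraphs describe the ideas.

**Main proof challenges.** Ordinary arms can earn exactly the value of the game by playing among themselves. In a dueling bandit, any item does so against itself. No fixed threshold then separates the equilibrium arms from the rest, and the standard analysis of TS cannot start. In addition, leaving the equilibrium near time $t$ might cost on the order of $t$ rounds. To control the expectation, we need such departures to have probability $t^{-1-c}$ for some $c>0$. Almost sure convergence would not be enough.

**A budget of wins.** Each round produces exactly one win. The arms in use can therefore keep win rates that sum to more than one only by spending a surplus acquired earlier (Lemma 4). We apply this at the scale of the posterior width of $a$ and $b$, to show that one of them must become competitive. From then on, they cannot both fall behind. Indeed, the seats randomize independently, so an equilibrium arm whose counterpart is behind often meets an ordinary arm, and gains from it.

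**Departures need a coincidence.** Once play is close to $(a,b)$, a rarely sampled arm can still recover through a run of wins. Our bound on the probability of such a recovery is only $t^{-c}$. However, a single recovery is harmless, because the opposing equilibrium arm soon undoes it. A lasting departure needs two arms to recover at the same time. A maximum principle on pairs of outcome sequences shows that this coincidence costs a further factor $t^{-1+o(1)}$ (Lemma 5).

## 4 Regret bound for Self-Sparring in setting (ii)

**Theorem 2.** *All the conclusions of Theorem 1 hold in setting (ii), for every preference matrix with a Condorcet winner $a$. In particular,*
$$\lim_{T\to\infty}\frac{R_T}{\log T}=\sum_{i\ne a}\frac{\Delta_i}{2\,\mathrm{kl}(g_{ia},1/2)}=c^*.$$

**Comparison with the lower bound.** Call a dueling policy *consistent* if $R_T=o(T^\alpha)$ for all $\alpha>0$, on every matrix with a Condorcet winner. Komiyama et al. [2015] prove that, on such a matrix with entries in $(0,1)$, every consistent policy satisfies
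$$\liminf_{T\to\infty}\frac{R_T}{\log T}\ge\sum_{i\ne a}\ \min_{j:\,g_{ij}<1/2}\frac{\Delta_i+\Delta_j}{2\,\mathrm{kl}(g_{ij},1/2)}.$$
If $g_{ia}\le g_{ij}$ for all $j$, then $j=a$ minimizes the numerator and maximizes the denominator. This gives the following result.

**Corollary 1.** *Self-Sparring is consistent. It attains the above lower bound whenever $g_{ia}\le g_{ij}$ for all $i\ne a$ and all $j$.*

The condition holds whenever $g_{ij}$ is an increasing function of a difference of utilities, as in the Bradley–Terry and Thurstone models. When it fails, an arm may be cheaper to eliminate with an ordinary opponent, and $c^*$ can exceed the lower bound.

## 5 Conclusion and future work

With a strict saddle point or a Condorcet winner, TS in self-play explores at the same rate as against an opponent fixed at equilibrium. Several questions remain. We do not know whether the additive constant can be made polynomial in $K$ and $1/\Delta$. We have not treated games whose equilibria are mixed, nor the variants of Self-Sparring with more than two duelists or with a learning rate other than one. Finally, our proof uses the fact that the two rewards sum to one in every round, and it would be useful to require this only in expectation.

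## Appendix A. Proof of Proposition 1

We treat both settings at once. The letters $c,C$ denote positive constants that depend only on $g$ and may change from line to line. Let $t$ be a sufficiently large power of two. We will prove
$$\mathbb E\,\#\{s\in(t/2,t]:\min(x_a(s),x_b(s))<1-\varepsilon\}\le Ct^{-c}.\tag{1}$$
Summing (1) over $t$ gives the proposition. We use the scales
$$L=\lceil\log t\rceil,\qquad z=L^{1/8},\qquad\omega=\exp(z),\qquad\Lambda=\exp(L^{1/3}).$$
In the list $L,\ \omega,\ \exp(z^2),\ \Lambda,\ t$, every fixed power of a term is negligible compared with the next term. Also, $\Lambda^{C\log\Lambda}=t^{o(1)}$.

The letter $e$ always denotes an equilibrium arm. Its *side* is the set $\mathcal A$ or $\mathcal B$ that contains it. A *play* is the choice made by one seat in one round. A round is *central* if $(I_s,J_s)=(a,b)$. It is *mixed* if exactly one seat plays its equilibrium arm.

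Let $n(s)$ and $m(s)$ count the central and mixed rounds before $s$. Let $m_e(s)$ count the mixed rounds before $s$ in which $e$ is played. Thus $n+m_e\le N_e\le2n+m_e$ and $m_e\le m\le m_a+m_b$. Let $\hat v(s)$ be the win rate of $a$ over its central plays. In setting (ii), $\hat v=1/2$.

Finally, define the *excess* and the posterior tail of arm $i$ at level $\lambda$ by
$$D_i(\lambda)=S_i-\lambda N_i,\qquad q_i(\lambda)=\mathbb P(\theta_i>\lambda\mid\text{past}).$$
We write $\mathrm{kl}_+(x,\lambda)=\mathrm{kl}(x,\lambda)\mathbb I\{x<\lambda\}$. This function is convex in $x$ and nondecreasing in $\lambda$.

### A.1 Preliminary lemmas

**Lemma 1.** *Let $q$ be the posterior tail of an arm with $S$ wins in $N$ plays, and let $\lambda,\lambda'\in[\Delta/4,1-\Delta/4]$. Exponents below are read as $0$ when $N=0$.*

- *(a) $q(\lambda)\le\exp(-N\,\mathrm{kl}_+(\hat\mu,\lambda))\le\exp(-2N(\lambda-\hat\mu)_+^2)$. This holds for every $\lambda\in[0,1]$.*
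- *(b) $q(\lambda)\ge c\exp(-CN(\lambda-\hat\mu)_+^2)$.*
- *(c) $q(\lambda)\ge c\exp(-N\,\mathrm{kl}_+(\hat\mu,\lambda))/(N+1)$.*
- *(d) $|\log q(\lambda)-\log q(\lambda')|\le C(N+1)|\lambda-\lambda'|$.*
- *(e) One more win multiplies $q(\lambda)$ by at most $N+2$, and one more loss does not increase it.*

*The mirror images of (a) and (b) hold for the lower tail.*

*Proof.* We have $q(\lambda)=\mathbb P(\mathrm{Bin}(N+1,\lambda)\le S)$. Hence $(1-\lambda)F\le q(\lambda)\le F$, where $F=\mathbb P(\mathrm{Bin}(N,\lambda)\le S)$. Chernoff's bound and Pinsker's inequality give (a).

By Stirling's formula, $\mathbb P(\mathrm{Bin}(N,\lambda)=k)\ge c(N+1)^{-1/2}\exp(-N\,\mathrm{kl}(k/N,\lambda))$. Also, $\mathrm{kl}(x,\lambda)\le C(x-\lambda)^2$. If $\min(S,\lambda N)\ge\sqrt N$, summing over the integers within $\sqrt N$ below this minimum gives (b). Otherwise, either $N\le C$ or $\hat\mu\le\lambda/2$, and the term $k=0$ gives (b). Part (c) follows from the term $k=S$ if $\hat\mu<\lambda$, and from (b) otherwise.

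Each term of the binomial sum for $q$ has logarithmic derivative at most $C(N+1)$ in absolute value, which gives (d). A win multiplies the posterior density by $\theta(N+2)/(S+1)$, and a loss makes the posterior stochastically smaller. This gives (e). ∎

A play is *$\lambda$-low* if the largest sample of the seat is at most $\lambda$. The next inequality is a form of Lemma 1 of Agrawal and Goyal [2013].

**Lemma 2.** *Given the past, a seat holding $e$ makes a $\lambda$-low play with probability at most $x_e/q_e(\lambda)$.*

*Proof.* Let $P$ be the probability that all samples of the seat other than $\theta_e$ are at most $\lambda$. A low play has probability at most $P$, and $x_e\ge Pq_e(\lambda)$ by independence. ∎

To use Lemma 2, we must bound $1/q_e$ although the data of $e$ do not follow the model behind the posterior. Perrault et al. [2020] bound such inverse probabilities for dependent outcomes through an exponential supermartingale. A one-dimensional bound of this kind is enough here.

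**Lemma 3.** *Let $X_1,X_2,\dots$ be adapted binary variables with conditional means at least $\mu$, and let $\bar X_k$ be the average of the first $k$. For $0<\lambda<\mu$ and $u>0$,*
$$\mathbb P\big(k\,\mathrm{kl}_+(\bar X_k,\lambda)\ge u\big)\le\exp(-u\mu/\lambda).$$

*Proof.* For $x<\lambda$, convexity of $\mathrm{kl}(x,\cdot)$ gives $\mathrm{kl}(x,\lambda)\le\frac{\lambda-x}{\mu-x}\mathrm{kl}(x,\mu)\le\frac\lambda\mu\mathrm{kl}(x,\mu)$. For $\gamma\ge0$, the process $\exp(-\gamma k\bar X_k)/(1-\mu+\mu\exp(-\gamma))^k$ is a supermartingale. Hence Chernoff's bound $\mathbb P(\bar X_k\le x)\le\exp(-k\,\mathrm{kl}(x,\mu))$ holds for $x\le\mu$. The two facts give the claim. ∎

Let $\mathfrak G$ be the event that the following three properties hold up to round $t$.

- **(G1)** Every sample satisfies $|N_i\theta_i-S_i|\le2\sqrt{N_iL}$.
- **(G2)** If $(I_s,J_s)=(i,j)$ in $k$ rounds of an interval, then the row seat wins $kg_{ij}\pm C\sqrt{kL}$ of these rounds.
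- **(G3)** For each adapted sequence of events counted below, and each interval, the number of occurrences lies between $P/2-CL$ and $2P+CL$. Here $P$ is the sum of the conditional probabilities of the events over the interval.

The number of sequences in (G3) does not depend on $t$. Some of them are restricted to a predictable set of rounds. Lemma 1(a), Hoeffding's inequality, the multiplicative Chernoff bound for adapted indicators, and a union bound give $\mathbb P(\mathfrak G)\ge1-Ct^{-3}$.

We record two consequences. First, suppose that $\mathbb P(\mathfrak E_s\mid\text{past})\le\rho\,\mathbb P(\mathfrak E'_s\mid\text{past})+1/t$ throughout an interval. Then (G3) gives, on that interval,
$$\#\mathfrak E\le4\rho\,\#\mathfrak E'+C(1+\rho)L.\tag{2}$$
Second, let $\lambda$ be within $\Delta/2$ of the value $v_i$ of the arm considered. By (G2), the following hold on every interval.

- **(D1)** If $e$ has $k$ mixed plays, they add at least $\Delta k/4-CL$ to $D_e(\lambda)$.
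- **(D2)** If $e$ has $k$ central plays, they add at least $-k|\lambda-v_e|-C\sqrt{kL}$ to $D_e(\lambda)$.
- **(D3)** If an ordinary arm $i$ has $k$ plays against the opposing equilibrium arm, they add at most $-\Delta k/4+CL$ to $D_i(\lambda)$.

**Lemma 4 (budget).** *Take levels $\lambda_a,\lambda_b\in[0,1]$, equal in setting (ii). Give each arm $i$ the level $\lambda_i$ of its side, and let $W=\sum_iD_i(\lambda_i)_+$. Suppose that the rounds $[s_0,s_1)$, with $s_1\le t+1$, contain $B$ plays that are low for these levels. Then, on $\mathfrak G$,*
$$W(s_1)+(s_1-s_0)(\lambda_a+\lambda_b-1)\le W(s_0)+B+C\sqrt{s_1L}.$$

*Proof.* Consider the last round of the interval in which arm $i$ makes a play that is not low. At the start of that round, $D_i(\lambda_i)\ge-2\sqrt{N_iL}$ by (G1). That round lowers the excess by at most $2$, and each later play of $i$ is low and lowers it by at most $1$. If there is no such round, all plays of $i$ in the interval are low. In both cases, the negative part of $D_i(\lambda_i)$ grows by at most $C\sqrt{s_1L}$ plus the number of low plays of $i$.

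Each round produces one win, so it changes $\sum_iD_i(\lambda_i)$ by exactly $1-\lambda_a-\lambda_b$. Since $W$ is this sum plus the sum of the negative parts, the claim follows. ∎

### A.2 Main proof

There are five steps. Steps 1 to 3 show that play comes very close to equilibrium before round $t/2$. Step 4 shows that it stays close unless two arms recover together. Step 5 bounds the probability of this coincidence.

#### Step 1: the first central rounds

Let $n_0=\lceil\Lambda^{100}\rceil$. Let $\mathfrak D$ be the event that the following hold for each $e$ and all $k\le n_0^2$.

- The win rate $\bar X_k$ of the first $k$ mixed plays of $e$ satisfies $k\,\mathrm{kl}_+(\bar X_k,v_e+3\Delta/4)\le(1-\Delta/10)L$.
- In setting (i), the win rate $\bar X'_k$ of the first $k$ plays of $e$ satisfies $k\,\mathrm{kl}_+(\bar X'_k,v_e-\Delta/4)\le(1-\Delta/10)L$.

Sequences that terminate are padded with wins. The conditional means are at least $v_e+\Delta$ in the first case and $v_e$ in the second. Lemma 3 thus applies with $\mu/\lambda\ge1+\Delta/4$, and
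$$\mathbb P(\neg\mathfrak D)\le4n_0^2\,t^{-1-\Delta/8}\le t^{-1-c}.$$
Until the end of Step 4, we work on $\mathfrak G\wedge\mathfrak D$.

Let $t_1$ be the first round with $n(t_1)\ge n_0$. We show that $t_1\le t^{1-c}$. Fix a small constant $\rho>0$. Divide the rounds before $t_1$ into phases, according to the interval $[k_r,k_{r+1})$ that contains $n(s)$, where $k_0=0$, $k_1=1$ and $k_{r+1}=\lceil(1+\rho)k_r\rceil$. There are $\mathcal O(\log n_0)$ phases.

In a given phase, let $\hat v_0$ be the initial value of $\hat v$, with $\hat v_0=v$ in the first phase. Let $w$ be the projection of $\hat v_0$ on $[v-\Delta/2,v+\Delta/2]$. We use the levels
$$\lambda_a=w+1/n_0,\qquad\lambda_b=1-w+1/n_0.$$
We claim that, during the phase, $N_e\,\mathrm{kl}_+(\hat\mu_e,\lambda_e)\le(1-\Delta/20)L$ whenever $N_e\le n_0^2$. By symmetry, take $e=a$.

- If $\hat v_0<v-\Delta/2$, then we are in setting (i) and $\lambda_a\le v-\Delta/4$. The claim follows from the second part of $\mathfrak D$.
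- Otherwise $w\le\hat v_0$. By convexity, $N_a\,\mathrm{kl}_+(\hat\mu_a,\lambda_a)$ is at most the sum of the corresponding quantities for the mixed plays and for the central plays. The first is at most $(1-\Delta/10)L$ by $\mathfrak D$. During the phase, (G2) gives $n(\hat v-\hat v_0)^2\le C\rho L$, so the second is at most $C\rho L+C$. The claim follows if $\rho$ is small enough.

By Lemma 1(c), $q_e(\lambda_e)\ge t^{-1+\Delta/30}$ while $N_e\le n_0^2$. Lemma 2 and (2) then bound the number of low plays in these rounds by $t^{1-\Delta/40}$. Once $N_e>n_0^2$, all but $2n_0$ of the plays of $e$ are mixed. Its samples are then at least $v_e+\Delta-o(1)>\lambda_e$, so its side makes no more low plays.

Apply Lemma 4 to the phase $[s_0,s_1)$, truncated at $t$. Since $W(s_0)\le s_0$ and $\lambda_a+\lambda_b-1=2/n_0$, we get $s_1\le n_0(s_0+2t^{1-\Delta/40})$. Iterating over the phases gives
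$$t_1\le n_0^{\mathcal O(\log n_0)}\,t^{1-\Delta/40}\le t^{1-c}.$$

From round $t_1$ on, (G1) and (G2) show that every sample of $e$ exceeds $v_e-\Lambda^{-49}$. Apply Lemma 4 with these levels, $s_0=1$ and $B\le2t_1$. It gives $D_i(v_i)\le3t\Lambda^{-49}$ for every arm. The excesses $D_i(v_i)$ sum to zero, and $D_e(v_e)\ge\Delta m_e-C\sqrt{tL}$ by (G2). Therefore, at all times up to $t$,
$$|D_i(v_i)|\le t\Lambda^{-48}\quad\text{for all }i,\qquad m\le t\Lambda^{-48}.\tag{3}$$

#### Step 2: central rounds are frequent

We prove that
$$n(t/2)\ge t/\Lambda.\tag{4}$$
Suppose not. Then $N_a,N_b\le3t/\Lambda$ up to round $t/2$. Call an arm *large* when its count is at least $h=\lceil3L^2t/\Lambda\rceil$. Large arms are ordinary, and by (3) their empirical means are $v_i+o(1)$.

The set of large arms can only grow. It is therefore constant on one of the $K+1$ windows $[hL^{2r+1},hL^{2r+3}]$, $0\le r\le K$. Write this window as $[u,L^2u]$. It lies in $[t_1,t/2]$. Since $u\ge Lh$, each side has a large arm throughout the window.

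Let $\ell_e$ be the highest empirical mean among the large arms on the side of $e$, and put $Y_e=D_e(\ell_e)$. Say that $e$ is *behind* if $Y_e<-\sqrt{N_e}$, that is, if $\ell_e>\hat\mu_e+1/\sqrt{N_e}$. We use three facts, which rely on $h\ge L^2N_e$.

**(F1)** *If $e$ is behind, then $x_e\le2/3$, and the largest sample of each seat on its side exceeds $\hat\mu_e+1/(2\sqrt{N_e})$.*

The sample of the best large arm exceeds this level with conditional probability $1-o(1)$, and always does so under (G1). By Lemma 1(a), $\theta_e$ exceeds it with probability at most $\exp(-1/2)<2/3$.

**(F2)** *If $Y_e\ge-2\sqrt{N_e}$, then a seat holding $e$ chooses a large arm with probability at most $Cx_e+1/t$.*

Take $\lambda=\ell_e+2\sqrt{L/h}\le\hat\mu_e+3/\sqrt{N_e}$. By Lemma 1(a), some large arm has a sample above $\lambda$ with probability at most $1/t$. By Lemma 1(b), $q_e(\lambda)\ge c$. Lemma 2 concludes.

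**(F3)** *Suppose that $a$ and $b$ are both behind throughout an interval, in which $e$ has $k$ plays. If $\lambda=v_e+o(1)$, these plays add at least $ck-CL$ to $D_e(\lambda)$.*

By (F1), a central round is at most twice as likely as a mixed round involving $e$. By (2), at least $ck-CL$ of the plays are mixed. Now add (D1) and (D2).

*Claim A: in some round of $[u,Lu]$, the arms $a$ and $b$ are not both behind.*

Suppose that both are behind in all these rounds. In this argument, $n$, $m$ and $m_e$ denote values at time $u$. Put
$$w_a=\hat v(u),\qquad w_b=1-w_a,\qquad H=\frac1{\sqrt n}+\frac m{n+m}.$$
Since $n\ge n_0$, we have $w_e=v_e+o(1)$. Since $u\ge L^3n$, we have $Hu\ge L^{3/2}\sqrt u$. Also $Hu\ge m$.

Let $W$ refer to the levels $w_a,w_b$, and let $r$ be the last central round before $u$. At time $r$, we have $\hat\mu_e\le w_e+3H$. In that round, each seat's largest sample was $\theta_e$, and $\theta_e\le w_e+C\sqrt L\,H$ by (G1). Applying (G1) to every arm gives
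$$W(r)\le C\sqrt L\,Hu+C\sqrt{uL}\le C\sqrt L\,Hu.$$
At times in $(r,u]$, the central plays contribute exactly zero to $D_e(w_e)$. So $D_e(w_e)\ge-CL$ by (D1), and $q_e(w_e)\ge c$ by Lemma 1(b). In the rounds $(r,u)$, the equilibrium arms have at most $m$ plays. By Lemma 2 and (2), the rounds $[r,u)$ contain at most $C(m+L)$ low plays. Lemma 4 now gives
$$W(u)\le C\sqrt L\,Hu.\tag{5}$$

Next, consider a time in $[u,Lu]$ at which $e$ has had $k$ plays since $u$. By (D1) and (F3), $D_e(w_e)\ge c(m_e+k)-CL$. Moreover $n_0\le N_e\le2n+m_e+k$. By (F1), the largest sample on this side exceeds
$$w_e+\frac{c(m_e+k)}{N_e}+\frac1{4\sqrt{N_e}}\ \ge\ \lambda_e:=w_e+c'\left(\frac1{\sqrt n}+\frac{m_e}{n+m_e}\right)$$
for a constant $c'>0$. To check this inequality, distinguish $m_e+k\le n$ from $m_e+k>n$.

Hence no play in $[u,Lu)$ is low for the levels $\lambda_a,\lambda_b$, which satisfy $\lambda_a+\lambda_b-1\ge c'H$. Raising the levels can only decrease $W$. Lemma 4 and (5) yield
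$$c'H(L-1)u\le C\sqrt L\,Hu+CL\sqrt u\le C\sqrt L\,Hu.$$
This is false for large $t$, which proves Claim A.

*Claim B: from that round until $L^2u$, there is always some $e$ with $Y_e\ge-2\sqrt{N_e}$.*

Suppose that this fails at time $s_1$. Let $s_0<s_1$ be the last time at which some equilibrium arm is not behind, and call this arm $e$. Let $s_2\in(s_0,s_1]$ be the first later time with $Y_e<-2\sqrt{N_e}$. Let $k$ be the number of plays of $e$ in $[s_0,s_2)$.

By (F2) and (2), the large arms on its side have at most $C(k+L)$ plays in this interval. Each of these moves $\ell_e$ by at most $1/h$. Both equilibrium arms are behind in all rounds of the interval except the first. So (F3), with $\lambda=\ell_e(s_2)$, gives
$$Y_e(s_2)\ge Y_e(s_0)-\frac{N_e(s_0)}h\,C(k+L)+ck-CL\ge-\sqrt{N_e(s_0)}-CL.$$
Since $N_e\ge n_0$, this contradicts the definition of $s_2$. Claim B follows.

By Claim B and (F2), in each round of $[Lu,L^2u)$, some seat chooses an arm that is not large with probability at least $c$. By (G3), this happens at least $cL^2u$ times. But the arms that are not large have at most $Kh\le u$ plays in total. This contradiction proves (4).

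#### Step 3: a quiet round

Let $\kappa=\Lambda^{-40}$. Call a round *quiet* if, at its start,

- $n\ge t/(2\Lambda)$, and $|\hat\mu_e-v_e|\le\kappa/2$ for each $e$;
- $x_a,x_b\ge1-1/\Lambda$;
- $x_i\le\Lambda^2/t$ for every arm with $N_i\le L^3$.

By (3) and (4), at least $t/(3\Lambda)$ central rounds before $t/2$ satisfy the first condition. When the second condition fails, a central round is at most $\Lambda$ times as likely as a mixed one. By (2) and (3), it fails in at most $Ct\Lambda^{-47}$ central rounds. By (G3), the third condition fails in at most $CL^3t/\Lambda^2$ rounds. Hence the first quiet round $\sigma$, which is a stopping time, satisfies $\sigma\le t/2$.

#### Step 4: stability in the absence of collisions

The definitions in this step, and the estimates (6) to (9), involve only the current state. They do not use $\mathfrak G\wedge\mathfrak D$.

Call an ordinary arm *light* if $N_i(\sigma)\le L^3$, and *heavy* otherwise. For a light arm, abbreviate $q_i=q_i(v_i)$. A heavy arm $i$ on the side of $e$ is *$y$-separated* if
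$$\hat\mu_i+y/\sqrt{N_i}\le\hat\mu_e-y/\sqrt{N_e}.$$
A round in $[\sigma,t]$ is *regular* if, at its start,

- **(R1)** $|\hat\mu_e-v_e|\le\kappa/2$ for each $e$;
- **(R2)** every heavy arm is $z$-separated;
- **(R3)** every light arm has $N_i\le L^4$.

Under (R1), Lemma 1(a) shows that $|\theta_e-v_e|>\kappa$ has probability at most $\exp(-\sqrt t)$. We also have the implication
$$\text{(R1) and }x_e\ge1-1/\Lambda\ \Longrightarrow\ \text{all heavy arms on the side of }e\text{ are }2z\text{-separated}.\tag{6}$$
Indeed, suppose that $i$ is not, and let $\lambda=\hat\mu_e-2z/\sqrt{N_e}$. Lemma 1(b) gives $\mathbb P(\theta_e<\lambda<\theta_i)\ge c\exp(-Cz^2)>1/\Lambda$, a contradiction. In particular, round $\sigma$ is regular.

Let $\eta=L^{-20}$. In a regular round, Lemma 1(a) shows that a heavy arm has a sample above that of $e$ with probability at most $2\exp(-2z^2)\le\omega^{-3}$. For a light arm, Lemma 1(b) and (d) give $q_i\ge\exp(-CL^4)$ and $q_i(v_i\pm\kappa)=(1+\mathcal O(L^4\kappa))q_i$.

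A light arm can be chosen only if $\theta_i>v_i-\kappa$ or $\theta_e\le v_i-\kappa$. It is chosen whenever it is the only arm of the seat with a sample above $v_i+\kappa$. Hence, in a regular round,
$$x_i\le\omega^{-3}\quad(i\text{ heavy}),\qquad x_i\le(1+\eta)q_i\quad(i\text{ light}),\tag{7}$$
$$x_i\ge(1-C\eta)q_i\quad\text{if }i\text{ is light and all other light arms }k\text{ have }q_k\le\eta.\tag{8}$$
In round $\sigma$, all samples of a seat are at most $v_e+\kappa$ with probability at least $x_e-\exp(-\sqrt t)=1-o(1)$. So $x_i\ge(1-o(1))q_i$ in that round, and
$$q_i\le2\Lambda^2/t\quad\text{at time }\sigma,\text{ for every light arm }i.\tag{9}$$

We divide the rounds from $\sigma$ on into alternating *calm periods* and *excursions*. A calm period lasts until some light arm has $q_j>\eta$. An excursion of the light arm $j$ with the largest $q_j$ then begins, and lasts until $q_j\le1/\omega$. A round of this excursion is a *collision* if another light arm $k$ has $q_k>1/\omega$ at its start, or is played in it.

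*Claim C: on $\mathfrak G\wedge\mathfrak D$, suppose that the rounds $[\sigma,s)$ are regular and contain no collision. Then at most $\omega^2$ of them belong to excursions. If $s\le t$, then round $s$ is regular too.*

*Number of excursion rounds.* In an excursion round, a light arm is played with probability at least $1/(2\omega)$, by (8). Light arms have $\mathcal O(L^4)$ plays before $s$, by (R3). So (G3) bounds the number of excursion rounds by $C\omega L^4\le\omega^2$. By (7) and (G3), heavy arms have at most $CL$ plays in these rounds.

*Drift of the ordinary arms.* In calm rounds, (7) gives $x_a,x_b\ge1-C\eta$. Take an ordinary arm $i$ and a subinterval of $[\sigma,s)$ in which it faces the opposing equilibrium arm $k$ times. By (2), it faces ordinary arms in at most $C\eta k+CL$ calm rounds. In excursion rounds, since there is no collision, a contest between ordinary arms either involves a heavy arm or opposes the excursion's own arm to itself. The latter occurs only in setting (ii), and leaves $D_i(1/2)$ unchanged. Using (D3), we obtain two bounds on the subinterval:
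$$i\text{ light:}\quad D_i(v_i)\text{ changes by at most }-ck+CL,\tag{10}$$
$$i\text{ heavy, with }k'\text{ plays in all, and }|\lambda-v_i|\le\kappa\text{:}\quad D_i(\lambda)\text{ changes by at most }-ck'+CL.\tag{11}$$

*Property (R1).* This follows from (3) and $n\ge t/(2\Lambda)$.

*Property (R3).* Let $j$ be light, and let $k$ count its plays against the opposing equilibrium arm in $[\sigma,s)$. By (9) and Lemma 1(b), $D_j(v_j)\le0$ at time $\sigma$. By (10), $D_j(v_j)\le CL$ throughout.

Consider a round of an excursion of $j$ with $N_j\ge L^3$. Lemma 1(b) gives $\mathbb P(\theta_j<v_j-\kappa)\ge c$, so the equilibrium arm on its side has $x_e\ge c$. By (2), $j$ faces itself in at most $C(k+L)$ such rounds. Together with the counts above, this gives $N_j(s)\le C(L^3+k)$.

At the last play of $j$ in $[\sigma,s)$, if there is one, we had $\theta_j\ge\theta_e\ge v_j-\kappa$. By (G1) and (R3), $D_j(v_j)\ge-3L^{5/2}$ at that time. Then (10) gives $k\le CL^{5/2}$. Thus $N_j(s)\le CL^3\le L^4$.

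*Property (R2).* Fix $e$, and let $\tau=\lceil\Lambda^5\sqrt t\rceil$. Consider at most $\tau$ consecutive rounds starting at some $s_0\ge\sigma$, and a level with $|\lambda-v_e|\le\kappa$. By (D1) and (D2), over these rounds,
$$D_e(\lambda)\text{ decreases by at most }2\tau\kappa+C\sqrt{\tau L}\le\sqrt{N_e(s_0)}.\tag{12}$$

We first show that every block $[s_0,s_0+\tau)\subset[\sigma,s)$ contains a round with $x_e\ge1-1/\Lambda$. Take $\lambda=\hat\mu_e(s_0)$. By (12) and (G1), all samples of $e$ in the block are at least $\lambda-3\sqrt{L/N_e}$. A heavy arm $i$ on this side can therefore be played only when
$$D_i(\lambda)\ge-3N_i\sqrt{L/N_e}-2\sqrt{N_iL}\ge-\Lambda\sqrt t.$$
By (R2), $D_i(\lambda)\le0$ at time $s_0$. By (11), $i$ has at most $C\Lambda\sqrt t$ plays in the block. Light arms have $\mathcal O(L^4)$ plays. If $x_e<1-1/\Lambda$ held throughout the block, (G3) would give at least $\Lambda^4\sqrt t/2-CL$ ordinary plays on this side, which is too many.

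Hence there is a round $s_0\in[\max(\sigma,s-\tau),s)$ with $x_e\ge1-1/\Lambda$. If $s-\sigma\le\tau$, we take $s_0=\sigma$. Now put $\lambda=\hat\mu_e(s_0)-2z/\sqrt{N_e(s_0)}$. By (12), at time $s$,
$$D_e(\lambda)\ge(2z-1)\sqrt{N_e(s_0)}\ge z\sqrt{N_e(s)}.$$
Let $i$ be a heavy arm on this side, with $k'$ plays in $[s_0,s)$. By (6) and (11), at time $s$,
$$D_i(\lambda)\le-2z\sqrt{N_i(s_0)}-ck'+CL\le-z\sqrt{N_i(s_0)+k'}.$$
The last inequality uses $N_i(s_0)>L^3$ and $\sqrt{N+k'}\le\sqrt N+k'/(2\sqrt N)$. The last two displays show that $i$ is $z$-separated at time $s$. This proves Claim C.

#### Step 5: collisions are rare

We no longer restrict to $\mathfrak G\wedge\mathfrak D$. Instead, we follow the process from $\sigma$, when $\sigma\le t/2$, and stop it at the first round that is not regular, or just after the first collision. Let $\Psi$ be the second largest value of $q_i$ among the light arms, with $\Psi=0$ if there are fewer than two.

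**Lemma 5.** *Condition on the past at the start $s_0$ of a calm period, and suppose that all light arms have $q_i\le y\le1/\omega$ at that time. Let $\mathfrak X$ be the event that this period ends in an excursion, whose first round $s_1$ is such that all rounds of $[s_0,s_1]$ are regular. Then*
$$\mathbb P(\mathfrak X)\le CL^4y^c,\qquad\mathbb E\big[\Psi(s_1)\,\mathbb I\{\mathfrak X\}\big]\le CL^8y^c\,\Psi(s_0).$$

We first finish the proof of (1). Let $\Psi_r$ be the value of $\Psi$ at the start of the $r$-th excursion of the stopped process, provided that this round exists and is regular. Otherwise let $\Psi_r=0$. By (9) and Lemma 5, $\mathbb E\Psi_1\le t^{-1-c}$.

During an excursion without collision, the other light arms are unchanged. The next calm period thus starts with $\Psi\le\Psi_r$ and with all $q_i\le1/\omega$. Lemma 5 gives
$$\mathbb E\Psi_{r+1}\le CL^8\omega^{-c}\,\mathbb E\Psi_r\le\tfrac12\mathbb E\Psi_r.$$
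By (7), given the start of the $r$-th excursion, a collision occurs in its first $\omega^2+1$ rounds with probability at most
$$\mathbb I\{\Psi_r>1/\omega\}+C\omega^2\Psi_r\le C\omega^2\Psi_r.$$
Summing over $r$, such a collision has total probability at most $C\omega^2t^{-1-c}$. On $\mathfrak G\wedge\mathfrak D$, Claim C shows that the first collision must be of this kind, and that regularity cannot fail before it.

Therefore, outside an event of probability $Ct^{-1-c}$, all rounds of $(t/2,t]$ are regular and at most $\omega^2$ of them are not calm. By (9) and the first bound of Lemma 5, the stopped process has an excursion with probability at most $t^{-c}$. In calm regular rounds, $x_a,x_b\ge1-C\eta\ge1-\varepsilon$. The left side of (1) is thus at most $t\cdot Ct^{-1-c}+\omega^2t^{-c}$. Since $\omega=t^{o(1)}$, this proves (1), and Proposition 1. ∎

*Proof of Lemma 5.* Record the results of each light arm $j$ since $s_0$ as a word. The letters are *win*, *loss* and *self*, the last one for a round in which $j$ faces itself. With $\xi=L^{-5}$, give the letters the weights
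$$w_j(\text{win})=p_j+\xi,\qquad w_j(\text{loss})=1-p_j+\xi,\qquad w_j(\text{self})=\xi.$$
The weight of a word is the product of the weights of its letters. A word $\alpha$ determines the value $r_\alpha$ of $q_j$. By (R3), only words of length at most $L^4$ matter, and
$$\sum_{|\alpha|\le L^4}w_j(\alpha)\le(L^4+1)(1+3\xi)^{L^4}\le CL^4.\tag{13}$$

*Words that end the calm period have small weight.* Let $N=N_j(s_0)$, and let $d_0=-D_j(v_j)$ at time $s_0$. Since $q_j\le y$, Lemma 1(b) gives $d_0\ge c\sqrt{N\log(1/y)}$. Since $d_0\le N$, it follows that $d_0\ge c\log(1/y)$.

Suppose that $\alpha$ consists of $l$ plays and that $r_\alpha>\eta$. Let $d_1$ be the value of $-D_j(v_j)$ after $\alpha$. By Lemma 1(a), and because $\log L=o(\log(1/y))$,
$$d_1\le C\sqrt{(N+l)\log L}\le d_0/2+\Delta l/2.$$
Let $\Gamma(\alpha)$ be the number of wins in $\alpha$ minus $(v_j-\Delta/2)l$. Then $\Gamma(\alpha)=d_0-d_1+\Delta l/2\ge c\log(1/y)$.

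The function $\Gamma$ is additive over letters. Since $p_j\le v_j-\Delta$, Hoeffding's lemma shows that the sum of $w_j\exp(\Delta\Gamma)$ over the three letters is at most $1+C\xi$. Consequently,
$$\sum_{|\alpha|\le L^4,\ r_\alpha>\eta}w_j(\alpha)\le y^c\sum_{|\alpha|\le L^4}w_j(\alpha)\exp(\Delta\Gamma(\alpha))\le CL^4y^c.\tag{14}$$
In a calm regular round, given that $j$ is played, its opponent is the equilibrium arm with probability at least $1-C\eta$. Each letter then has probability at most its weight. So the word of $j$ reaches $\alpha$ through such rounds with probability at most $w_j(\alpha)$. Summing (14) over $j$ gives the first bound.

*Two arms.* Fix distinct light arms $j$ and $k$. Write $\beta$ for the word of $k$, and $r'_\beta$ for the resulting value of $q_k$. Let $\pi(\alpha,\beta)$ be the probability that the pair of words reaches $(\alpha,\beta)$ through calm regular rounds.

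Let $\nu$ be the number of seats holding a given arm, so that $\nu=1$ in setting (i) and $\nu=2$ in setting (ii). By (7) and (8), in any calm regular round with current words $(\alpha,\beta)$:

- at least one of $j,k$ is played with probability at least $\nu(1-C\eta)(r_\alpha+r'_\beta)$;
- $j$ receives a given letter with probability at most $\nu(1+\eta)r_\alpha$ times the weight of that letter, and similarly for $k$;
- both are played with probability at most $Cr_\alpha r'_\beta$.

These bounds hold in every such round, whatever the other arms do. The probability of leaving $(\alpha,\beta)$ by a given transition is therefore at most the corresponding upper bound divided by the first lower bound.

Define
$$\phi(\alpha,\beta)=\frac{\pi(\alpha,\beta)}{w_j(\alpha)\,w_k(\beta)}\cdot\frac{r_\alpha r'_\beta}{r_\alpha+r'_\beta}.$$
Let $\alpha^-$ be $\alpha$ without its last letter, and omit the terms below that would shorten an empty word. Summing over the last transition into $(\alpha,\beta)\ne(\emptyset,\emptyset)$ gives
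$$\phi(\alpha,\beta)\le(1+C\eta)\,\frac{r_\alpha\,\phi(\alpha^-,\beta)+r'_\beta\,\phi(\alpha,\beta^-)}{r_\alpha+r'_\beta}+\frac{Cr_\alpha}{\xi^2}\,\phi(\alpha^-,\beta^-)\,\mathbb I\{r_{\alpha^-}\le\eta\}.$$
The first fraction is a weighted average. In the last term, Lemma 1(e) gives $r_\alpha\le CL^4\eta$, so its coefficient is at most $CL^{-6}$. By induction on $|\alpha|+|\beta|\le2L^4$,
$$\phi(\alpha,\beta)\le(1+CL^{-6})^{|\alpha|+|\beta|}\,\phi(\emptyset,\emptyset)\le2\min(r_\emptyset,r'_\emptyset)\le2\Psi(s_0).$$
Since $\min(r,r')\le2rr'/(r+r')$, we obtain
$$\pi(\alpha,\beta)\min(r_\alpha,r'_\beta)\le4\Psi(s_0)\,w_j(\alpha)\,w_k(\beta).$$
On $\mathfrak X$, unless it is zero, $\Psi(s_1)$ equals $\min(r_\alpha,r'_\beta)$ for some pair $j\ne k$ whose current words satisfy $r_\alpha>\eta$. Summing the last display over $j,k,\alpha,\beta$, and using (13) and (14), gives the second bound. ∎

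## Appendix B. Proof of Theorems 1 and 2

Proposition 1, applied with every rational $\varepsilon>0$, shows that $x_a,x_b\to1$ almost surely. Fix an ordinary arm $i$, let $e$ be the equilibrium arm on its side, and let $0<\varepsilon<\Delta/10$.

**Upper bound.** We follow the decomposition of Agrawal and Goyal [2013]. Call a round *good* if $x_a,x_b\ge1-\varepsilon$. Let $Z$ be the total number of other rounds, so that $\mathbb EZ<\infty$. Let $k(s)$ count the good rounds before $s$ in which $i$ is played.

Given that $i$ is played in a good round, its opponent is the equilibrium arm with probability at least $1-\varepsilon$. So it records a win with probability at most $p_i+\varepsilon$, and faces itself with probability at most $\varepsilon$. The second fact gives
$$\mathbb EN_i(T)\le(1+\varepsilon)\,\mathbb Ek(T)+2\,\mathbb EZ.$$
By the first fact and the Azuma–Hoeffding inequality, there is an integrable variable $U\ge1$ such that, for all $k\ge U$, the first $k$ of these rounds contain at most $(p_i+2\varepsilon)k$ wins of $i$. Hence $\hat\mu_i\le p_i+3\varepsilon$ as soon as $k(s)\ge U+Z/\varepsilon$.

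Let $k_T=\log(T)/\mathrm{kl}(p_i+3\varepsilon,v_i-\varepsilon)$. Apart from the first $k_T+U+Z/\varepsilon+1$ of them, the rounds counted by $k(T)$ have $N_i\ge k_T$ and $\hat\mu_i\le p_i+3\varepsilon$. In each of these rounds, one of the following two events occurs.

1. Some sample of $i$ exceeds $v_i-\varepsilon$. By Lemma 1(a), this has conditional probability at most $2/T$ in every round with $N_i\ge k_T$ and $\hat\mu_i\le p_i+3\varepsilon$. These rounds contribute at most $2$ in expectation.
2. Some sample of $e$ is at most $v_i-\varepsilon$.

For the second event, let $f_s=1-q_e(v_i-\varepsilon)$ at time $s$. Since $x_e\ge1/2$ in good rounds, its expected number of occurrences in good rounds is at most
$$4\,\mathbb E\sum_sf_s\,\mathbb I\{e\text{ is played in round }s\}.$$
Along the rounds in which $e$ is played, $D_e(v_e)$ is a submartingale with increments bounded by $1$. After $k$ such rounds, $\hat\mu_e\ge v_e-\varepsilon/2$ with probability at least $1-\exp(-c\varepsilon^2k)$. In that case, $f_s\le\exp(-k\varepsilon^2/2)$ by Lemma 1(a). The expectation above is therefore finite.

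Altogether, for a finite constant $C_\varepsilon$,
$$\mathbb EN_i(T)\le\frac{(1+\varepsilon)\log T}{\mathrm{kl}(p_i+3\varepsilon,v_i-\varepsilon)}+C_\varepsilon.$$
The stated upper bound follows from the continuity of $\mathrm{kl}$.

**Lower bound.** The following statements hold almost surely. Since $x_a,x_b\to1$, the strong law for martingales gives $N_e\to\infty$ and $\hat\mu_e\to v_i$. So eventually, all samples of a seat holding $i$ are at most $v_i+\varepsilon$ with probability at least $1/2$. From then on,
$$x_i\ge q_i(v_i+\varepsilon)/2.$$
It follows that $N_i\to\infty$, since otherwise $x_i$ would stay bounded away from zero. The opponent of $i$ is the equilibrium arm with conditional probability tending to one, so $\hat\mu_i\to p_i$.

Let $\gamma=\mathrm{kl}(p_i,v_i+\varepsilon)+\varepsilon$. By Lemma 1(c), $x_i(s)\ge\exp(-\gamma N_i(s))$ for all large $s$. Lévy's extension of the Borel–Cantelli lemma then gives, for all large $T$,
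$$2N_i(T)\ge\sum_{s<T}x_i(s)\ge\frac T2\exp(-\gamma N_i(T)).$$
Hence $\liminf_TN_i(T)/\log T\ge1/\gamma$. Letting $\varepsilon\to0$ and applying Fatou's lemma yields
$$\liminf_{T\to\infty}\frac{\mathbb EN_i(T)}{\log T}\ge\frac1{\mathrm{kl}(p_i,v_i)}.$$
This matches the upper bound. The limits for the regret follow from $R_T=\frac12\sum_i\Delta_i\,\mathbb EN_i(T+1)$. ∎
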